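# Polynomial Sample Learnability of Tree-Automatic Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how many examples are needed to infer a logic program that contains an unknown ground term of unrestricted size. We assume that the class is tree-automatic: a fixed finite automaton, reading an atom and the unknown term in parallel, determines whether the atom is true. For these classes polynomial sample learnability is decidable, in polynomial time from a deterministic automaton. If such a class has at least two models, its Vapnik-Chervonenkis dimension on atoms of size at most $n$ is either $2^{\Theta(n)}$, or lies between $\Omega(n^k)$ and $O(n^k\log n)$ for a computable integer $k$. Both bounds are attained for every $k$. In the polynomial case the unknown term can be replaced, on these atoms, by one of size $O(n^{k+1})$. The class is then also learnable in polynomial time with a membership oracle, using automata as hypotheses.

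## 1 Introduction and Preliminaries of PAC-Learning

Model inference [21] is the problem of finding a logic program from true and false ground atoms. Nienhuys-Cheng and Polman [16] asked how many random examples this takes in the PAC-learning model [24]. Their method is to show that, on small atoms, every program of a class behaves like a program with short literals, and then to count these representatives. They carried it out for programs with boundedly many clauses and literals that satisfy the *subterm condition*: every body argument is a subterm of a head argument. The argument breaks down once a large term can take part in the derivation of a small atom. They called for methods that tell, beyond this point, which classes are learnable.

We give such a method for the *regular*, or tree-automatic, model classes. A typical one consists of the programs
$$\Pi\cup\{P(X)\leftarrow R(X,t)\},$$
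where $t$ is an arbitrary ground term and $\Pi$ is a fixed recursive program that descends through its arguments in step. The results are as follows.

- A regular class has either polynomial or exponential dimension, and one can decide which. Whenever it is polynomial, short representatives exist. So the method of [16] is complete for regular classes (Theorem 4).
- In the polynomial case the dimension is $n^k$ up to one logarithm, for a computable integer $k$ (Theorem 9).
- With Shapiro's oracle, and with automata as hypotheses, every regular class of polynomial dimension is learnable in polynomial time (Theorem 10).

Some restriction on $\Pi$ is needed. If it only satisfies the subterm condition, then decidability and integer exponents are both lost (Proposition 11).

**Basic notions.** A model is identified with its set of true ground atoms. A class $\mathcal M$ of models *shatters* a set of atoms if its members produce all labellings of that set. The *dimension* $d(n)$ of $\mathcal M$ is the largest cardinality of a shattered set of atoms of size at most $n$. All constants, including those hidden in $O$ and $\Omega$, may depend on the class.

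**Definition PSL.** A class is *polynomial sample learnable* (PSL) if some algorithm does the following for every target in the class and every distribution on atoms of size at most $n$. It draws a number of labelled examples polynomial in $n$, $1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$ it then outputs a model of the class with error at most $\varepsilon$.

Besides Ramsey's theorem we use two standard facts.

**Lemma 1.**

1. A class is PSL if and only if $d(n)$ is bounded by a polynomial [7, 15].
2. A class that shatters no set of more than $d$ points produces at most $(m+1)^d$ labellings of any $m$ points [20].

For fixed small $\varepsilon$ and $\delta$, the number of examples needed is proportional to $d(n)$ [7].

## 2 Regular Model Classes

**An example.** Let $\Pi$ consist of the fact $R_0(1,1)$ and, for $0\le j<k$, the clauses
$$R_{j+1}([X|X'],[Y|Y'])\leftarrow R_j(X,Y).$$
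$$R_{j+1}([X|X'],[Y|Y'])\leftarrow R_{j+1}(X',Y').$$
Then $R_k$ says that two $k$ times nested lists have a 1 in a common position. Add the clause $P(X)\leftarrow R_k(X,t)$. Atoms of size at most $n$ can inspect $\Theta(n^k)$ entries of $t$, each separately, so $d(n)=\Theta(n^k)$. If we drop the indices from the predicates, the dimension becomes exponential.

**Trees.** A *node* is a word over $\{1,2\}$, and $\mu\le\nu$ means that $\mu$ is a prefix of $\nu$. Let $\Sigma$ be a finite alphabet with a blank $\square$. A *tree* $x$ assigns a letter to every node, only finitely many of them non-blank. The all-blank tree is also written $\square$, and $x/\nu$ is the subtree at $\nu$. We say that $x$ *reaches* $\nu$ if $x/\nu\ne\square$. The *size* of $x$ is the number of nodes it reaches.

Ground terms are coded as trees in the usual way, and a tuple of terms by laying the trees on top of each other. An atom of the target predicate is coded by its arguments. This changes sizes by constant factors only.

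**Definition regular class.** An *automaton* has a finite set $Q$ of states, a state $q_0$, a set $F\subseteq Q$, and a function $\gamma:\Sigma^2\times Q^2\to Q$ with $\gamma(\square,\square,q_0,q_0)=q_0$. It assigns states to pairs of trees by $q(\square,\square)=q_0$ and
$$q(x,y)=\gamma\bigl(a,b,q(x/1,y/1),q(x/2,y/2)\bigr),$$
where $a$ and $b$ are the root letters of $x$ and $y$. The *regular class* of the automaton consists of the models
$$M_y=\{x\mid q(x,y)\in F\}.$$

We call $x$ the *atom* and $y$ the *parameter*. The automaton can reject trees that code nothing. This adds at most the empty model to a class, and changes $d(n)$ by at most 1.

**Programs.** Call a clause *synchronous* if each head argument is a constant or a function symbol applied to variables, no variable occurs twice in the head, and the arguments of each body literal are head variables standing in one and the same argument place of their function symbols. The clauses of $\Pi$ above are synchronous.

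Any synchronous program $\Pi$, with $P(X)\leftarrow R(X,t)$ added for a new predicate $P$, gives a regular class. As the state at $\nu$, record which atoms with arguments among $x/\nu$ and $y/\nu$ are true. Regular relations are closed under first order definitions [6, 9], so the clause for $P$ may also have local variables, negation and a fixed number of unknown terms. We do not claim that classes with unknown terms inside recursive clauses are regular.

**Blocks and values.** The *cone* at $\mu$ is the set of nodes $\nu\ge\mu$. For $\mu<\nu$, the *segment* $[\mu,\nu)$ is the cone at $\mu$ without the cone at $\nu$. Cones and segments are called *blocks*, and $\mu$ is their *top*.

A pair $x,y$ has a *value* $\langle x,y\rangle_B$ on each block $B$. On the cone at $\mu$ it is the state $q(x/\mu,y/\mu)$. On $[\mu,\nu)$ it is the map $Q\to Q$ that sends a state entered at $\nu$ to the resulting state at $\mu$. When labelled segments are stacked, their values compose, with the upper one on the left. The value from the root down to $\nu$ is the *context map* at $\nu$; at the root it is the identity.

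The *base state* of $y$ is $q(\square,y)$. An atom that does not reach $\nu$ is affected by $y/\nu$ only through the base state of $y/\nu$.

*Remark.* We will often ask whether there are a fixed number of trees and nodes with prescribed states, values and blank subtrees. Such questions are decidable: run copies of the automaton in parallel and test for emptiness [9].

## 3 How to Decide Polynomial Sample Learnability

A *representative* of $y$, for a given $n$, is a parameter with the same base state whose model agrees with $M_y$ on atoms of size at most $n$. If the base state records whether a tree codes a term, then representatives of terms are terms. To find short representatives, we determine which parts of $y$ a small atom can see.

**Definition test.** A *test* is a pair $\tau=(p,A)$ with $p\in Q$ and $A\subseteq Q$. Its class $\mathcal M_\tau$ consists of the sets $\{x\mid q(x,y)\in A\}$, for $y$ of base state $p$. Its dimension is $d_\tau(n)$. The test is *trivial* if $\mathcal M_\tau$ has at most one member.

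Let $y$ have base state $p$, and let $c$ be the context map of $x,y$ at $\nu$. The test *induced* at $\nu$ is
$$\tau[x,y,\nu]=\bigl(q(\square,y/\nu),\,c^{-1}(A)\bigr).$$

When no $\tau$ is mentioned, we mean the *root test* $(q(\square,y),F)$. A node is *essential* for $y$ and $n$ if some atom of size at most $n$ reaches it and induces a nontrivial test there.

**Lemma 2.** If no parameter has more than $N$ essential nodes for $n$, then every parameter has a representative of size $O(N+1)$.

*Proof.* Let $y$ be a smallest representative, and let $\nu$ be inessential for $y$. Then $y/\nu$ may be replaced by any tree of the same base state. Indeed, an atom of size at most $n$ either does not reach $\nu$ or induces a trivial test there. So the size of $y/\nu$ is bounded by a constant. There are at most $2N+1$ topmost inessential nodes, and every node outside their cones is essential. ∎

**Lemma 3.** Suppose each node $\nu$ in a set of $2nr$ nodes is reached by an atom $x_\nu$ of size at most $n$. Then there are $r$ of these nodes, pairwise incomparable, such that the atom of each reaches none of the others.

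*Proof.* Join $\nu$ to the other nodes reached by $x_\nu$. Any $s$ nodes span at most $s(n-1)$ edges, so one of them has at most $2n-2$ neighbours among them. Select such a node, delete it with its neighbours, and repeat $r$ times. The selected nodes are incomparable, because $x_\nu$ reaches every ancestor of $\nu$. ∎

The exponential example of Section 2 allows an atom to enter either half of the parameter and to ignore the other half. This turns out to be the only obstacle.

**Definition fork.** A triple $(p,s_0,s_1)$ of states is a *fork* if the following hold.

1. There are an atom $x$ and parameters $z_0,z_1$ of base state $p$ with $q(x,z_e)=s_e$ for $e=0,1$.
2. Some context map, at a node where the parameter has base state $p$, sends exactly one of $s_0,s_1$ into $F$.
3. There are a parameter $y$, incomparable nodes $\lambda_1,\lambda_2$ and atoms $x_1,x_2$ such that:
   - $y$, $y/\lambda_1$ and $y/\lambda_2$ have base state $p$;
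   - $x_1/\lambda_2=x_2/\lambda_1=\square$;
   - for $i=1,2$, the context map of $x_i,y$ at $\lambda_i$ fixes $s_0$ and $s_1$.

**Theorem 4.** For a regular class the following are equivalent.

(i) The class is PSL.

(ii) There is a polynomial $h$ such that, for every $n$, every parameter has a representative of size at most $h(n)$.

(iii) The automaton has no fork.

If they fail, then $d(n)=2^{\Theta(n)}$. They can be decided in time polynomial in the size of the automaton.

*Proof.* There are $2^{O(h)}$ trees of size at most $h$. Hence (ii) implies (i), and always $d(n)\le 2^{O(n)}$.

Suppose there is a fork. Graft copies of $y$ at $\lambda_1$ and $\lambda_2$, repeatedly, to obtain $j$ levels. Put $z_0$ or $z_1$ at each of the $2^j$ final places. All grafted subtrees have base state $p$, whatever the choices. For each place there is an atom of size $O(j)$ that follows $x_1$ or $x_2$ at each level and ends in $x$. Its state is $s_e$ if the place holds $z_e$. Below the context of condition 2, these $2^j$ atoms are shattered. So $d(n)=2^{\Omega(n)}$, and (i) implies (iii).

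Now suppose there is no fork, and fix $y$ and $n$. For each essential node $\nu$, choose a witnessing atom $x_\nu$, inducing the test $(p,A)$. As this test is nontrivial, some triple $(p,s_0,s_1)$ satisfies condition 1 with exactly one of $s_0,s_1$ in $A$. Attach this triple to $\nu$. To each ancestor $\mu$ attach
$$\bigl(q(\square,y/\mu),\,c(s_0),\,c(s_1)\bigr),\qquad c=\langle x_\nu,y\rangle_{[\mu,\nu)}.$$
All triples on this labelled path satisfy conditions 1 and 2.

Fix a node $\mu$ and a triple. Consider the nodes $\lambda\ge\mu$ such that one of the labelled paths carries this triple at both $\mu$ and $\lambda$. There are fewer than $4n$ of them. Otherwise Lemma 3 would give two that satisfy condition 3 inside $y/\mu$.

Every essential node can now be found from the root in rounds. In each round, name the triple at the current node of its path, jump to the last node of the path with that triple, and then stop or move to a child. No triple is named twice. So there are at most $(12|Q|^3n)^{|Q|^3}$ essential nodes, and Lemma 2 gives (ii).

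Finally, for each of the $|Q|^3$ triples, conditions 1–3 are emptiness questions about a fixed number of copies of the automaton. They can be answered in polynomial time. ∎

## 4 Classes of Less Than Linear Dimension

Counting representatives does not give the true exponent. For instance, the models $\{x\mid x=y\}$ need representatives of size $n$, but have dimension 1. In this section we identify the regular classes whose parameter carries only logarithmically many bits about a sample. We start with a pumping lemma. A map $u$ is *idempotent* if $uu=u$.

**Lemma 5.** From $|Q|$ one can compute a number $r$ with the following property. Let $y$ be a parameter, let $x_1,\dots,x_r$ be atoms, not necessarily distinct, and let $B_1,\dots,B_r$ be pairwise disjoint blocks. Then there are distinct indices $g,g^+,g^-$, consecutive segments $S^+,S,S^-$ (from the top down), and idempotent maps $u,w$ such that:

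1. $B_g\subseteq S$;
2. $\langle x_g,y\rangle_{S^+}=\langle x_{g^+},y\rangle_S=u$ and $\langle x_g,y\rangle_{S^-}=\langle x_{g^-},y\rangle_S=w$;
3. the subtrees of $y$ at the two ends of $S$ have the same base state.

*Proof.* Choose $L$ such that every colouring of the triples from $\{1,\dots,L\}$ with $|Q|^{2|Q|+1}$ colours has a homogeneous set of five elements. Put $r=2^{L+1}$.

Let $N(\nu)$ be the number of given blocks contained in the cone at $\nu$. Walk down from the root, always to a child with the largest count. At most one block contains any given node, so a step takes the count from $N$ to at least $(N-1)/2$. Eventually the count is 0.

Suppose $N(\nu)\ge2$, and let $\nu'$ be the first later node of the walk with $N(\nu')\le N(\nu)-2$. Then $N(\nu')+2\ge(N(\nu)+2)/2$. At least two blocks are lost between $\nu$ and $\nu'$, and at most one of them contains $\nu'$. Since blocks are connected, another one lies in $[\nu,\nu')$. Repeating this and renumbering, we get nodes $\nu_0<\dots<\nu_L$ with $B_i\subseteq[\nu_{i-1},\nu_i)$.

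Colour the triple $i<j<l$ by
$$\bigl(\langle x_l,y\rangle_{[\nu_i,\nu_j)},\ \langle x_i,y\rangle_{[\nu_j,\nu_l)},\ q(\square,y/\nu_j)\bigr).$$
Take a homogeneous set $i_1<\dots<i_5$, of colour $(u,w,p)$. Splitting $[\nu_{i_1},\nu_{i_3})$ at $\nu_{i_2}$ and using $x_{i_5}$ gives $uu=u$. Symmetrically, $ww=w$. Now take
$$S^+=[\nu_{i_1},\nu_{i_2}),\qquad S=[\nu_{i_2},\nu_{i_4}),\qquad S^-=[\nu_{i_4},\nu_{i_5}),$$
with $g=i_3$, $g^+=i_5$ and $g^-=i_1$. ∎

**Definition index pattern.** An *index pattern* consists of a segment $S$, atoms $x^+,x,x^-$, parameters $y_0,y_1$ and idempotent maps $u,w$ such that, for $e=0,1$,
$$\langle x^+,y_e\rangle_S=u,\qquad \langle x,y_e\rangle_S=v_e,\qquad \langle x^-,y_e\rangle_S=w,$$
and $uv_0w\ne uv_1w$.

**Theorem 6.** For every regular class exactly one of the following holds, and it is decidable which.

(a) $d(n)=\Omega(n)$.

(b) There is a constant $C$ such that the class produces at most $(2mn)^C$ labellings of any $m$ atoms of size at most $n$.

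*Proof.* The cases exclude each other, since (b) gives $d(n)=O(\log n)$. Take the automaton minimal [9]. Then every state is of the form $q(x,y)$, and for any two distinct states some context map sends exactly one of them into $F$. It is decidable whether an index pattern exists.

Suppose one exists. Stack copies of $S$, numbered $0,\dots,m+1$ from the top, and let the parameter be $y_{e_i}$ on copy $i$. For $1\le i\le m$, let the $i$-th atom be $x^+$ above copy $i$, $x$ on it, and $x^-$ below it. Its value on the stack is $uv_{e_i}w$. Below the stack put a pair of trees on whose state $uv_0w$ and $uv_1w$ differ. Above it put a context that separates the two results. This gives $m$ shattered atoms of size $O(m)$, so (a) holds.

Suppose there is no index pattern. We prove (b) in four steps.

*Step 1: changes that cannot be noticed.* For two values $a,b$ of the same kind, write $a\to b$ if, on some block, two atoms and two parameters give the matrix of values
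$$\begin{pmatrix}a&a\\a&b\end{pmatrix}.$$
Let $\Rightarrow$ be the reflexive and transitive closure of $\to$.

Let a block $B$ lie inside a segment $S$, and fix the letters on $S\setminus B$. The value on $S$ is then a function $\phi$ of the value on $B$. Putting a witness for $a\to b$ in the place of $B$ shows that $\phi(a)\to\phi(b)$. Hence
$$a\Rightarrow b\quad\text{implies}\quad\phi(a)\Rightarrow\phi(b).\tag{1}$$

Next let $f$ be an idempotent value of a segment. Suppose $faf=f$ and $a\to b$. Stacking gives $f=faf\to fbf$. A witness for this is an index pattern with $u=w=v_0=f$, unless $fbf=f$. By induction,
$$f\Rightarrow b\quad\text{implies}\quad fbf=f.\tag{2}$$

*Step 2: profiles.* Fix atoms $x_1,\dots,x_m$ of size at most $n$. The *profile* of $y$ on a block $B$ consists of $\langle\square,y\rangle_B$ and, for every value $a$, the set
$$I_a(y)=\{i\mid a\Rightarrow\langle x_i,y\rangle_B\}.$$
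If $y$ and $y'$ have the same profile, then $\langle x_i,y\rangle_B\Rightarrow\langle x_i,y'\rangle_B$ for all $i$.

We claim that each block has $(m+1)^{O(1)}$ profiles. Fix $a$, and suppose the sets $I_a(y)$ shatter $J$. For $j\in J$, choose $y_j$ with $I_a(y_j)\cap J=J\setminus\{j\}$. Colour the pair $i<j$ by $\langle x_j,y_i\rangle_B$. Suppose $i<j<l$ is a triangle of one colour $b$. Then $a\Rightarrow b$. Moreover, the atoms $x_l,x_j$ and the parameters $y_i,y_j$ show that $b\to\langle x_j,y_j\rangle_B$. So $j\in I_a(y_j)$, which is false. By Ramsey's theorem $|J|$ is bounded by a constant, and Lemma 1 proves the claim.

*Step 3: sensitive blocks.* Fix $y$. Call a block *sensitive* if $y$ can be changed inside it, keeping its profile there, so that some $q(x_i,y)$ changes.

We claim that there are no $r$ pairwise disjoint sensitive blocks. Otherwise apply Lemma 5 to them and to atoms whose states they change. Let $y'$ be the changed parameter for $B_g$. On $S$, the atoms $x_{g^+},x_g,x_{g^-}$ have values $u,v,w$ with $y$, and values $u',v',w'$ with $y'$. The state of $x_g$ changes, so $uvw\ne uv'w$. By (1) we have $u\Rightarrow u'$ and $w\Rightarrow w'$. By (2), $uu'u=u$ and $ww'w=w$.

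Now stack three copies of $S$. Use the parameters $(y,y,y)$ and $(y,y',y)$, and the atoms
$$(x_{g^+},x_{g^+},x_{g^+}),\qquad(x_{g^+},x_g,x_{g^-}),\qquad(x_{g^-},x_{g^-},x_{g^-}).$$
The first atom has value $u$ with both parameters, and the last has value $w$. The middle one has values $uvw$ and $uv'w$. This is an index pattern, which proves the claim.

*Step 4: counting.* Let $D$ be the set of nodes reached by some $x_i$, so $|D|\le mn$. Every sensitive block has its top in $D$. On any other block all the atoms are blank, and the profile fixes their value.

Choose a sensitive block with a deepest top. Every sensitive block that meets it contains this top. Mark the top, discard the blocks that contain it, and repeat. The chosen blocks are disjoint, so fewer than $r$ nodes get marked. Close the marked set under longest common prefixes. We obtain a set $K\subseteq D$ of at most $2r$ nodes that meets every sensitive block. Its complement falls into at most $4r+1$ blocks, none of them sensitive.

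Enumerate all nodes and regard the letters as digits, with $\square$ as 0. Every tree, and every filling of a block, then denotes a natural number. For each labelling of $x_1,\dots,x_m$, take the least parameter $y$ that produces it, and form its set $K$. On each block of the complement, $y$ is the least filling with its profile. Otherwise we could lower $y$ on that block without changing the labelling.

So $y$ is determined by $K$, by its letters on $K$, and by at most $4r+1$ profiles. There are $(2mn)^{O(1)}$ possibilities for these. ∎

## 5 The Degree of a Learnable Class

For a test $\tau$, the class $\mathcal M_\tau$ is regular up to addition of the empty model: run a second copy of the automaton to check the base state. Call $\tau$ *rich* if it falls under case (a) of Theorem 6.

In the nested lists of Section 2, each level offers many places of which an atom enters only one. The next definition captures this. Let $r$ be the number of Lemma 5, and let $\tau=(p,A)$ and $\sigma$ be tests.

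**Definition branching.** Write $\tau\succeq\sigma$ if $\sigma=\tau[x,y,\nu]$ for some $x,y,\nu$. Write $\tau\gg\sigma$ if there are a parameter $y$ of base state $p$, pairwise incomparable nodes $\lambda_1,\dots,\lambda_r$ and atoms $x_1,\dots,x_r$ such that, for all $i$ and all $j\ne i$,
$$\tau[x_i,y,\lambda_i]=\sigma\qquad\text{and}\qquad x_i/\lambda_j=\square.$$

**Lemma 7.** There is a constant $C$ such that, for all $m,n\ge1$:

1. if $\tau\succeq\sigma$, then $d_\tau(n+C)\ge d_\sigma(n)$;
2. if $\tau\gg\sigma$, then $d_\tau(n+Cm)\ge m\,d_\sigma(n)$.

*Proof.* For 1, graft the atoms and parameters of a shattering for $\sigma$ at the node $\nu$.

For 2, let $\sigma=(p',A')$, and apply Lemma 5 to the cones at $\lambda_1,\dots,\lambda_r$. In $y$, replace $S$ by a stack of $m$ copies of $S$. At the copies of $\lambda_g$, graft arbitrary trees $z_1,\dots,z_m$ of base state $p'$. By part 3 of Lemma 5, the resulting parameter has base state $p$.

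For $i\le m$ and a tree $x$, build an atom as follows. Outside the stack it is $x_g$. On the copies above the $i$-th it is $x_{g^+}$, and on those below it is $x_{g^-}$. On copy $i$ it is $x_g$, with $x$ grafted at $\lambda_g$. Its size exceeds that of $x$ by $O(m)$.

Since $x_{g^+}$ and $x_{g^-}$ do not reach $\lambda_g$, the copies other than the $i$-th have value $u$ or $w$, whatever the $z_j$ are. These values are absorbed by those of $S^+$ and $S^-$. So the final state is that of $x_g,y$ with $x,z_i$ grafted at $\lambda_g$. It lies in $A$ exactly when $q(x,z_i)\in A'$. Let $i$ vary, and let $x$ range over a set shattered by $\mathcal M_\sigma$. As the $z_i$ can be chosen independently, the resulting atoms are shattered. ∎

**Definition rank.** Consider sequences of nontrivial tests that start with $\tau$, in which each step is marked $\succeq$ or $\gg$ and satisfies that relation. The *score* of a sequence is its number of steps marked $\gg$, plus 1 if its last test is rich. The *rank* of a nontrivial test $\tau$ is the supremum of these scores. Trivial tests have rank $-1$.

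By Lemma 7, trivial tests induce only trivial tests. Hence rank never increases along $\succeq$. A finite rank drops along $\gg$ between nontrivial tests. Rich tests have rank at least 1. Applying Lemma 7 along a sequence, with $m=n$, gives
$$\operatorname{rank}(\tau)\ge j\ge0\quad\text{implies}\quad d_\tau(n)=\Omega(n^j).\tag{3}$$

Given $y$ and $n$, let $\rho(\nu)$ be the largest rank of a test induced at $\nu$, from the root test, by an atom of size at most $n$ that reaches $\nu$. If there is no such atom, put $\rho(\nu)=-1$.

**Lemma 8.** Suppose every root test has rank at most $k$. For $0\le j\le k$, the number $N_j$ of nodes with $\rho(\nu)\ge j$ is $O(n^{k-j+1})$, uniformly in $y$.

*Proof.* Let $T$ be the number of tests. First take a test $\sigma$ of rank $j$ and a parameter of its base state. Consider the nodes that are reached by an atom of size at most $n$ which induces there, from $\sigma$, a test of the same rank $j$. There are fewer than $2nrT$ of them. Otherwise $2nr$ of them would have the same test $\sigma'$. Lemma 3 would then give $\sigma\gg\sigma'$, although the ranks are equal.

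Now let $\rho(\nu)=j$, with witness $x$. The ranks that $x$ induces on the path to $\nu$ do not increase. Let $\mu$ be the first node of the path with rank $j$. It is the root or a child of a node with $\rho>j$, so there are at most $2N_{j+1}+1$ choices for it. There are at most $T$ choices for the test $\sigma$ at $\mu$. The first paragraph, applied to $\sigma$ and $y/\mu$, leaves fewer than $2nrT$ choices for $\nu$. Thus
$$N_j\le N_{j+1}+2nrT^2(2N_{j+1}+1).$$
Since $N_{k+1}=0$, the lemma follows. ∎

We can now prove the main result.

**Theorem 9.** Let $\mathcal M$ be a regular class that is PSL and has at least two models. There is an integer $k\ge0$, computable from the automaton, such that
$$d(n)=\Omega(n^k)\qquad\text{and}\qquad d(n)=O(n^k\log n).$$
Moreover, every parameter has a representative of size $O(n^{k+1})$.

*Proof.* The class of each root test is contained in $\mathcal M$, so by (3) its rank is finite. Let $k$ be the maximum of 0 and these ranks. The lower bound is (3) if $k\ge1$, and is immediate if $k=0$. Triviality, richness, $\succeq$ and $\gg$ are all decidable, so $k$ can be read off from a finite graph. The bound on representatives follows from Lemma 2 and the case $j=0$ of Lemma 8.

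For the upper bound, fix atoms $x_1,\dots,x_m$ of size at most $n$. Call two trees $z,z'$ *equivalent at* $\nu$ if they have the same base state $p$ and
$$q(x_i/\nu,z)\in A\iff q(x_i/\nu,z')\in A$$
for every $i$ and every test $(p,A)$ that is not rich. By Theorem 6 there are $(2mn)^{O(1)}$ equivalence classes. Let $Z_\nu$ contain one tree from each class, including the tree $\square$.

A *skeleton* of a parameter $y$ is a finite prefix-closed set $E$ of nodes such that $y/\nu\in Z_\nu$ for every minimal node $\nu$ outside $E$. Every parameter has a skeleton, namely the set of nodes it reaches. For each labelling of $x_1,\dots,x_m$ produced by $\mathcal M$, choose a parameter $y$ that produces it and a skeleton $E$ of $y$, with $|E|$ as small as possible.

We claim that $\rho(\nu)\ge1$ for all $\nu\in E$, where $\rho$ refers to this $y$. Suppose $\rho(\nu)\le0$. Replace $y/\nu$ by the equivalent member of $Z_\nu$. An atom $x_i$ that does not reach $\nu$ keeps its label, because the base state is unchanged. An atom $x_i$ that reaches $\nu$ induces a test that is not rich, so it keeps its label as well. Removing the cone at $\nu$ from $E$ gives a smaller skeleton for the new parameter, a contradiction.

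Hence $|E|=O(n^k)$ by Lemma 8, and $E$ is empty if $k=0$. The parameter is determined by $E$, by its letters on $E$, and by $|E|+1$ choices from sets $Z_\nu$. So there are at most $(2mn)^{O(n^k)}$ labellings. If the atoms are shattered, then $m=O(n^k\log(2mn))$, and therefore $m=O(n^k\log n)$. ∎

We call $k$ the *degree* of the class.

*Example.* None of the three bounds can be improved, for any $k$. The nested lists of Section 2 have $d(n)=\Theta(n^k)$. Next replace their predicate $R_0$ by $At$, where
$$At(b(X),0).\qquad At(a(X),s(Y))\leftarrow At(X,Y).\qquad At(b(X),s(Y))\leftarrow At(X,Y).$$
Each entry of the parameter is now a numeral that points into a string. It has $O(n)$ relevant values and can shatter $\Omega(\log n)$ strings. So $d(n)=\Theta(n^k\log n)$.

Finally, let $R_0$ be equality of strings over $a,b$ that end in the constant 1. An entry can act on $m$ atoms in only $m+1$ ways, so the degree is again $k$. Yet the models have $2^{\Omega(n^{k+1})}$ different restrictions to atoms of size at most $n$. So some parameters have no representative smaller than $\Omega(n^{k+1})$.

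## 6 Learning with an Oracle

In Shapiro's setting [21] the learner may ask whether an atom of its choice is true. With this oracle, sample learnability and time learnability coincide for regular classes.

We use a theorem of Marušić and Worrell [13]. Let a function on the terms of a fixed ranked alphabet be computed by a multiplicity (weighted) tree automaton with $N$ states over a field. Then it can be identified exactly from equivalence and membership queries, with such automata as hypotheses. The numbers of queries and field operations are polynomial in $N$ and in the size of the largest counterexample. Terms are handled as directed acyclic graphs.

**Theorem 10.** A regular class is PSL if and only if it is PAC-learnable with a membership oracle in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$, with multiplicity automata as hypotheses. The time bound does not depend on the size of the target parameter.

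*Proof.* Let the class be PSL, and let $y$ be a representative of the target of polynomial size. Write trees as terms, with the letters as binary symbols and a constant for the blank tree. Let $f$ be 1 on the terms that have at most $n$ binary symbols and denote a member of $M_y$, and 0 elsewhere.

A nondeterministic automaton for $f$ stores three things at each node: the position, if $y$ reaches it, and otherwise the mark "outside"; the state in $Q$; and the number of binary symbols read. It has polynomially many states. The position of the root determines all other positions, so every term has at most one accepting run. It is therefore a multiplicity automaton for $f$ over the field with two elements.

Run the algorithm of [13] on $f$. Answer a membership query by 0 if its term is too large, which can be checked on the graph in polynomial time. Otherwise ask the oracle. Replace equivalence queries by tests on random examples, as in [1].

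Conversely, for small constant $\varepsilon$ and $\delta$, any learner needs $\Omega(d(n))$ examples and queries in total [23]. ∎

## 7 Classes That Are Not Regular

Synchronous programs satisfy the subterm condition of [16]. That condition alone does not suffice for our results.

**Proposition 11.** Consider the classes given by $\Pi\cup\{P(X)\leftarrow R'(X,t)\}$, where $\Pi$ satisfies the subterm condition and $t$ ranges over the ground terms. It is undecidable from $\Pi$ whether the class is PSL. Moreover, one such class has $d(n)=\Theta(\sqrt n)$.

*Proof.* Take an instance $(u_i,v_i)$ of Post's correspondence problem, and regard letters and indices as unary function symbols. Define $G$ by the clauses
$$G(i(0),u_i(0)).\qquad G(i(W),u_i(U))\leftarrow G(W,U).$$
Define $H$ likewise from the $v_i$. Let $R$ be the predicate of exponential dimension from Section 2, and add
$$R'(f(X,f(W,U)),Y)\leftarrow R(X,Y),\,G(W,U),\,H(W,U).$$
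If the instance has a solution, the dimension is exponential. If not, no atom of $P$ is ever true.

For the second statement, take
$$Sq(X,0,B,W).$$
$$Sq(X,A,s(B),s(W))\leftarrow Sq(X,A,B,W).$$
$$Sq(X,s(A),0,W)\leftarrow Sq(X,A,X,W).$$
$$R'(f(X,W),Y)\leftarrow At(Y,X),\,Sq(X,X,X,W).$$
If $X$ is the numeral $j$, then $Sq(X,X,X,W)$ says that $W$ begins with $j^2$ symbols $s$. So atoms of size at most $n$ can inspect $\Theta(\sqrt n)$ letters of $t$, each separately. ∎

## 8 Conclusions

For regular model classes, the task set in [16] of recognizing the polynomial sample learnable classes can be carried out by an algorithm. Learnability fails only if the unknown term can serve as a binary lookup table. Otherwise short representatives exist, the number of examples needed is an integer power of $n$ up to one logarithm, and an oracle allows learning in polynomial time.

**Open Problems.** Theorem 9 does not say when the logarithm is present. For $k\ge1$ we do not know whether a rate strictly between $n^k$ and $n^k\log n$ occurs. We have also not determined the complexity of computing $k$, nor which regular classes are learnable in polynomial time without an oracle.

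## 9 Related Work

The representatives of Section 3 are those of [16]. Dimensions of particular classes of programs were determined by Miyano, Shinohara and Shinohara [14] and by Arias and Khardon [2]. Learning one clause over a fixed background theory was studied by Page and Frisch [17]. For general effectively given classes, Calvert [8] showed that PAC-learnability is $\Sigma^0_3$-complete.

Classes defined by automata have been studied mainly over words. Jain, Luo and Stephan [12] treat identification in the limit. Benedikt, Libkin, Schwentick and Segoufin [3] identify automatic structures in which all definable classes have finite dimension. Benedikt and Mansutti [4] show that finite dimension makes the fitting problem of an automatic class tractable. Over words every automatic class is PSL, since only $n$ letters of the parameter and one state matter. The question of Theorem 4, and degrees above 1, arise only with branching terms.

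On trees, Grohe and Turán [11] and Paszke and Pilipczuk [18] bound the dimension and density of classes definable in monadic second order logic. In those bounds, examples and parameters are tuples of nodes, whereas here they are whole trees.

Several of our tools have close relatives. A gap between polynomial and exponential growth, with an integer degree given by forbidden patterns, is known for the ambiguity of word automata [25] and for tree automata and set queries [10]. Those results count runs or answers on an input of bounded size. Here the parameter is unbounded, and the quantity is the size of a shattered set. Ramsey's theorem is applied along a branch, as in Lemma 5, in work on infinite cliques in tree-automatic graphs [5]. The identity $fbf=f$ in (2) is the local triviality of [19]. Algebraic conditions of a similar kind give gaps in the communication complexity of regular languages [22].
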